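# Sample Averages under Continuous Exchangeable Non-additive Probabilities

Claude

*Autonomous unpublished manuscript*

**SUMMARY:** Dow and Werlang extended de Finetti's laws of large numbers to convex exchangeable non-additive probabilities. We determine what remains of these laws, for binary trials, when convexity is weakened to superadditivity of the probability and subadditivity of its conjugate, and the probability is continuous on all Borel events. Let $a_n$ stay away from 0 and 1, and let $r_n$ increase to infinity. The sample averages satisfy $S_n=a_n+o(r_n/n)$ with probability one under some exchangeable probability of this kind if and only if $\log n=o(r_n)$ and $\max_{m\le n}m|a_m-a_n|=o(r_n)$. Thus the averages can follow any slowly varying sequence, convergent or not. They can also converge to an interior limit far faster than the law of the iterated logarithm allows, and the threshold is $(\log n)/n$. The examples are convex up to any prescribed error, but those that contradict the classical laws have an empty core. We also find exactly which sequences can be followed, with error tending to zero, when both lower and upper probabilities multiply on rectangles.

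## 1. Introduction

An agent who draws balls from the urns of Ellsberg(1961) may be unable to give additive odds on red and blue, and still regard the order of the draws as irrelevant. This paper asks what such an agent is bound to believe about the frequency $S_n$ of red in the first $n$ draws.

The agent's beliefs are a non-additive probability $P$. It is usual to assume that $P$ is convex:

$$P(A\cup B)+P(A\cap B)\ge P(A)+P(B).\tag{1}$$

Dow and Werlang(1993, Theorems 1 and 2) showed that, if $P$ is convex and exchangeable, then $P(|S_k-S_h|>\varepsilon)$ is small for all large $k$ and $h$. They also proved the corresponding strong law. Their argument finds an exchangeable element in the core of $P$, which is the set of additive probabilities that dominate $P$.

Later work strengthened these conclusions under other hypotheses. Marinacci(1999) and Maccheroni and Marinacci(2005) confined the averages of bounded, independent and identically distributed variables between the lower and upper means when $P$ is totally monotone and suitably regular; see also Terán(2014). Cerreia-Vioglio, Maccheroni and Marinacci(2016) obtained convergence with probability one when $P$ is stationary, continuous and equal to the minimum of its core.

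There is a wider class of beliefs, the lower probabilities studied by Fine and his coauthors. For these, (1) is required only when $A$ and $B$ are disjoint or exhaust the space. Kumar and Fine(1985), Grize and Fine(1987) and Papamarcou and Fine(1991) constructed stationary lower probabilities that support divergent averages. In those examples continuity is obtained only along restricted classes of events, such as cylinders. Sadrolhefazi and Fine(1994) identified continuity as the link between finite samples and long-run behaviour. We work in this wider class, but we impose continuity on all Borel events, and exchangeability in place of stationarity. Two questions arise.

Question (1): Which sequences can the agent be certain that the averages will follow?

Question (2): How closely can the averages follow them?

The answer to the first question is: exactly the slowly varying sequences, that is, those with $\max_{n\le m\le 2n}|a_m-a_n|\to0$. For example, one can have $S_n=\frac12+\frac14\sin\log\log n+o(1)$ with probability one, while (1) holds for all events up to an arbitrarily small error. Hence convexity cannot be replaced by approximate convexity in the two laws of Dow and Werlang, even under full continuity.

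As to the second question, one can have $S_n=\frac12+o(r_n/n)$ with probability one, for a nondecreasing sequence $r_n$, if and only if $r_n/\log n\to\infty$. In the additive case the fluctuations are of order $\sqrt{(\log\log n)/n}$. Theorem 1 gives the lower bound that survives without additivity. Theorems 2 and 3 answer both questions through a single necessary and sufficient condition.

The examples use the solution of Maharam's problem by Talagrand(2008), and Theorem 4 shows that a tool of that strength is unavoidable. The logarithm comes from the discrepancy of permutations. For it we adapt the upper bound of Bohus(1990) and the lower bound of Newman, Neiman and Nikolov(2012).

We then add independence. If only lower probabilities multiply on rectangles, the averages can converge with probability one to a point outside the interval between the lower and upper means (Theorem 5). If upper probabilities multiply as well, the interval is respected, and every slowly varying sequence within it can occur (Theorem 6).

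## 2. Laws of Large Numbers without Convexity

Throughout, $\Omega=\{0,1\}$, events are Borel subsets of $\Omega^\infty$, $X_i$ is the $i$-th coordinate, and $S_n=(X_1+\dots+X_n)/n$. A *cylinder* is an event that depends on finitely many coordinates. For an injection $\pi$ of the positive integers into themselves, write $x\circ\pi=(x_{\pi(1)},x_{\pi(2)},\dots)$ and $A^\pi=\{x:x\circ\pi\in A\}$. A non-additive probability is a monotone function $P$ on events with $P(\emptyset)=0$ and $P(\Omega^\infty)=1$. Its *conjugate* is $V(A)=1-P(A^c)$.

**Definition** $P$ is a *lower probability* if (1) holds whenever $A\cap B=\emptyset$ or $A\cup B=\Omega^\infty$. Equivalently, $P$ is superadditive on disjoint events and $V$ is subadditive. The core may be empty. $P$ is *$\eta$-convex* if (1) holds for all events after $\eta$ is added to its left side. It is *continuous* if $P(A_n)\to P(A)$ whenever $A_n\uparrow A$ or $A_n\downarrow A$. A function on events is *exchangeable* if it takes the same value at $C$ and $C^\sigma$ for every cylinder $C$ and every finite permutation $\sigma$.

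**Definition** A *submeasure* is a finite, monotone, subadditive set function $\varphi$ with $\varphi(\emptyset)=0$. It is *continuous* if $\varphi(A_n)\to0$ whenever $A_n\downarrow\emptyset$.

Since $|\varphi(A)-\varphi(B)|\le\varphi(A\triangle B)$, a continuous submeasure is continuous along all monotone sequences and is countably subadditive. In particular, the first Borel-Cantelli lemma holds for it. The monotone class theorem gives two further facts. Every event can be approximated by cylinders in the distance $\varphi(A\triangle B)$. Also, the submeasure of a section of a jointly measurable set is a measurable function of the other variable. By dominated convergence, averages of uniformly bounded continuous submeasures are continuous submeasures.

The conjugate of a continuous lower probability is a continuous submeasure. "Almost every" means outside an event with $V=0$, that is, with $P$-probability one.

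The first lemma follows the argument of Hewitt and Savage(1955).

**Lemma 1** Let $P$ be a continuous exchangeable lower probability and let $\pi$ be an injection. Then:

(i) $V(A^\pi)=V(A)$ for every event $A$;

(ii) if a Borel function $Z:\Omega^\infty\to[-\infty,\infty]$ is unchanged by finite permutations, then $Z(x\circ\pi)=Z(x)$ for almost every $x$.

**Proof.** For each cylinder $C$ there is a finite permutation $\sigma$ with $C^\pi=C^\sigma$. So (i) holds for cylinders, and the events for which it holds form a monotone class.

For (ii), let $G=\{Z<q\}$ with $q$ rational. Take a cylinder $C$ with $V(G\triangle C)<\varepsilon$, and take $\sigma$ as above. Since $G=G^\sigma$, part (i) gives
$$V(G\triangle G^\pi)\le V(G^\sigma\triangle C^\sigma)+V(C^\pi\triangle G^\pi)<2\varepsilon .$$
Thus $V(G\triangle G^\pi)=0$ for every rational $q$.

QED.

A long-run property must therefore hold in several orders of the draws at once. The next lemma limits how well this can be done. For $p=1/2$ a bound of this order is due to Newman, Neiman and Nikolov(2012), who used cyclic orders on a ternary tree; Franks(2018) simplified their proof. We let the branching vary so as to cover every $p$.

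Given a word $b\in\{3,5\}^d$, form the tree of height $d$ in which each node of height $h\ge1$ has $b_h$ children, numbered by the residues modulo $b_h$. For $t=0,\dots,14$, *ordering $t$* lists the leaves depth first, visiting the children of every node in the order $t,t+1,\dots$

**Lemma 2** For every $p\in(0,1)$ and $d\ge1$ there is $b\in\{3,5\}^d$ with the following property. Whatever values $x_i\in\{0,1\}$ are placed on the leaves, some initial segment $I$ of one of the fifteen orderings satisfies
$$\Big|\sum_{i\in I}(x_i-p)\Big|\ge \frac{p(1-p)\,d}{228}.$$

**Proof.** Let $\delta=p(1-p)/3\le1/12$, and let $\|\cdot\|$ denote distance to the nearest integer. Then $\|p\|\ge\delta$. If $\delta\le\|\theta\|\le1/4$, then $\|3\theta\|\ge\delta$. If $\|\theta\|>1/4$, the inequality $\|\theta\|\le2\|3\theta\|+\|5\theta\|$ shows that $\|3\theta\|$ or $\|5\theta\|$ is at least $\delta$. Hence we can choose $b$ so that $\|b_1\cdots b_h\,p\|\ge\delta$ for every $h$.

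Let $w(v)$ be the sum of $x_i-p$ over the leaves below a node $v$. By the choice of $b$, we have $|w(v)|\ge\delta$. Let $D$ be the largest absolute sum over an initial segment of any of the orderings.

In each ordering the leaves below $v$ are consecutive. Take the mean of the sums over the two initial segments that end just before and just after these leaves, and let $M(v)$ be the average of this mean over $t$. Then $|M(v)|\le D$.

Suppose $v$ has $k\in\{3,5\}$ children $v_i$, and write $w_i=w(v_i)$ and $g_i=M(v_i)-M(v)$. For $1\le e<k$, child $i-e$ precedes child $i$ in a fraction $1-e/k$ of the orderings. Therefore
$$g_i=\sum_{e=1}^{k-1}\Big(\frac12-\frac ek\Big)w_{i-e},\qquad \sum_i g_i=0,\qquad g_{i+1}-g_i=\frac{y_i+y_{i+1}}2,$$
where $y_i=w_i-w(v)/k$. Put $g=\max_i g_i$. Then $|g_{i+1}-g_i|\le kg$. Since $k$ is odd, $y_i$ is an alternating sum of the $k$ numbers $(y_j+y_{j+1})/2$. So $|y_i|\le25g$, and
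$$|w(v_i)|\le\tfrac13|w(v)|+25g .$$

Descend from the root to a leaf, always choosing a child with $g_i=g$. The values of $g$ along this path add up to a difference of two values of $M$, hence to at most $2D$. Let $W$ be the sum of $|w|$ over the $d$ chosen children. Adding the last inequality along the path gives $W\le(D+W)/3+50D$. Thus $\delta d\le W\le76D$.

QED.

We can now prove the two results that restrict every continuous exchangeable lower probability.

**Theorem 1 (Lower Bound on the Speed of Convergence)** Let $P$ be a continuous exchangeable lower probability. With $P$-probability one, simultaneously for all $p\in[0,1]$,
$$\limsup_{n\to\infty}\frac{n\,|S_n-p|}{\log n}\ge\frac{p(1-p)}{1000}.$$

[The limit of the averages, if there is one, may be random.]

**Proof.** The left side is infinite unless $p$ equals $p(x)=\limsup S_n(x)$. Let $Z(x)$ be its value at $p=p(x)$.

Cut the positive integers into consecutive intervals, one of length $b_1\cdots b_d$ for each word $b\in\{3,5\}^d$, in order of increasing $d$. The intervals for words of length $d$ have total length $8^d$, so they lie below $8^{d+1}$. Identify each interval with the leaves of its tree. Let $\pi_t$ be the permutation that arranges every interval in ordering $t$.

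By Lemma 1, for almost every $x$ the functions $p$ and $Z$ take the same values at $x$ and at all fifteen points $x\circ\pi_t$. Fix such an $x$. We may assume that $0<p<1$ and $Z<\infty$. As $d\to\infty$,
$$\max_t\max_{n\le8^{d+1}}\Big|\sum_{i\le n}(x_{\pi_t(i)}-p)\Big|\le(Z+o(1))\,d\log8 .$$
The sum in Lemma 2 is a difference of two such sums. Hence $Z\ge p(1-p)/(456\log8)\ge p(1-p)/1000$.

QED.

From now on $a=(a_n)$ is a sequence in $[0,1]$, and $r=(r_n)$ is positive, nondecreasing and unbounded. We consider the event
$$G(a,r)=\{\,n(S_n-a_n)/r_n\to0\,\}$$
and the two conditions
$$\max_{m\le n}m|a_m-a_n|=o(r_n),\tag{2}$$
$$\log n=o(r_n).\tag{3}$$
When $r_n=n$, condition (2) says exactly that $a$ is slowly varying.

**Theorem 2 (Necessary Conditions)** Let $P$ be a continuous exchangeable lower probability with $V(G(a,r))>0$. Then (2) holds. If $a$ is bounded away from 0 and 1, then (3) holds too.

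[When the conditions fail, the agent is certain that $G(a,r)$ does not occur. This is stronger than $P(G(a,r))=0$.]

**Proof.** Put $a_0=0$. Given $s$ orderings of $\{1,\dots,n\}$, consider
$$\min_{x\in\{0,1\}^n}\ \max_I\Big|\sum_{i\in I}x_i-|I|\,a_{|I|}\Big|,$$
where $I$ runs over their initial segments. Let $\Delta_s(n)$ be the largest value over all choices of the orderings. We claim that $\Delta_s(n)=o(r_n)$ for each fixed $s$.

Otherwise there are $\gamma>0$ and $0=n_0<n_1<\cdots$ with $\Delta_s(n_j)\ge\gamma r_{n_j}$ for $j\ge1$ and $n_{j-1}=o(r_{n_j})$. For each $j$ take orderings that attain $\Delta_s(n_j)$. For $t\le s$, let $\pi_t$ arrange each interval $(n_{j-1},n_j]$ as in the $t$-th ordering of stage $j$.

By Lemma 1 there is $x$ such that $x$ and all the $x\circ\pi_t$ belong to $G(a,r)$. Let $e(n)$ be the largest value of $m|S_m-a_m|$ over $m\le n$ and over these $s+1$ sequences. Since $r$ is nondecreasing and unbounded, $e(n)=o(r_n)$. Note also that
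$$|ma_m-ka_k|\le|m-k|+2e(n)\qquad(k,m\le n).$$
If $I$ is an initial segment of the $t$-th ordering of stage $j$, then $I\cup\{1,\dots,n_{j-1}\}$ is an initial segment of $\pi_t$. Consequently
$$\Big|\sum_{i\in I}x_i-|I|\,a_{|I|}\Big|\le2n_{j-1}+3e(n_j)=o(r_{n_j}).$$
This contradiction proves the claim.

Now fix $n$, and put $h(m)=m(a_m-a_n)$ and $\varepsilon=3\Delta_2(n)$. Two disjoint sets and their union are initial segments of two suitable orderings. Hence
$$|h(k+m)-h(k)-h(m)|\le\varepsilon\qquad(k+m\le n).$$
Let $H=\max_{m\le n}|h(m)|$ be attained at $m$, and let $k=\min(m,n-m)$. Since $h(n)=0$, we have $|h(k)|\ge H-\varepsilon$. So $H\ge|h(2k)|\ge2H-3\varepsilon$. Thus $H\le9\Delta_2(n)$, which gives (2).

Finally, apply Lemma 2 with $p=a_n$ and $d=\lfloor\log_5n\rfloor$, appending the unused indices to the end of each ordering. This yields
$$a_n(1-a_n)\lfloor\log_5n\rfloor/228\le\Delta_{15}(n)+H=o(r_n),$$
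which gives (3) when $a$ is bounded away from 0 and 1.

QED.

For the converse we use the following result.

**Talagrand's Theorem** Let $T=\prod_{s\ge1}\{1,\dots,2^s\}$. There are a continuous submeasure $\nu$ on the Borel sets of $T$, with $\nu(T)=1$, and integers $N_1,N_2,\dots$ such that
$$\nu\{z:z_s\ne\tau_s\text{ for all }s\in I\}\le2^{-k}\tag{4}$$
whenever $\tau\in T$ and $I$ is a set of $N_k$ positive integers.

[Talagrand(2008) constructs a nonzero exhaustive submeasure on the clopen sets that is bounded by his submeasure $\psi$. The bound (4) is part of the definition of $\psi$; see (3.4) and (3.7) in the arXiv version. Normalizing at most shifts the index $k$. The extension to Borel sets is standard. The completion of the clopen algebra is a $\sigma$-complete algebra on which $\nu$ is continuous (his Section 7), and by the Loomis-Sikorski theorem the natural map into it extends to a $\sigma$-homomorphism on the Borel sets.]

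Submeasures that dominate no nonzero measure are known to violate Fubini's theorem (Christensen(1978)). We need a uniform version of this failure: from $z$ one can read very short lists of guesses that eventually catch any sequence fixed in advance. Such lists are called slaloms in set theory.

**Lemma 3** Let $F_n$ be finite nonempty sets, and let $c(n)$ be positive integers tending to infinity. There are Borel maps $z\mapsto\Gamma_n(z)\subseteq F_n$, with $|\Gamma_n(z)|\le c(n)$, such that for every sequence $f_n\in F_n$,
$$\nu\{z:f_n\notin\Gamma_n(z)\text{ for infinitely many }n\}=0.$$

**Proof.** Choose $n_1<n_2<\cdots$ with $c(n)\ge N_k$ for all $n\ge n_k$. Let $E_k=\prod_{n_k\le n<n_{k+1}}F_n$. Choose a set $I_k$ of $N_k$ integers $s$ with $2^s\ge|E_k|$, and for each of them a surjection $\theta_{k,s}:\{1,\dots,2^s\}\to E_k$.

For $n_k\le n<n_{k+1}$, let $\Gamma_n(z)$ consist of the $n$-th components of the points $\theta_{k,s}(z_s)$, $s\in I_k$. For $n<n_1$ let it be empty.

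Given $(f_n)$ and $k$, choose $\tau_s$ with $\theta_{k,s}(\tau_s)=(f_n)_{n_k\le n<n_{k+1}}$. A miss anywhere in this block forces $z_s\ne\tau_s$ for all $s\in I_k$. Now use (4) and the Borel-Cantelli lemma.

QED.

The last lemma is the argument of Bohus(1990), applied to fractional values.

**Lemma 4** Let $E$ have at most $s$ elements and let $y\in[0,1]^E$. Suppose we are given at most $\ell$ lists, each consisting of distinct elements of $E$, where $s,\ell\ge1$. There is $\chi\in\{0,1\}^E$ such that, for every initial segment $I$ of every list,
$$\Big|\sum_{e\in I}(\chi_e-y_e)\Big|\le2\ell(1+\log_2s).$$

**Proof.** Suppose $f$ coordinates of $y$ lie in $(0,1)$. In each list, divide these fractional coordinates into consecutive groups of $2\ell$, leaving a smaller remainder. There are at most $f/2$ groups in all.

Consider the polytope of vectors in $[0,1]^E$ that agree with $y$ on its integer coordinates and have the same sum on every group. A vertex of this polytope has at most $f/2$ fractional coordinates. Moving to a vertex changes each initial sum by less than $2\ell$. After at most $1+\log_2s$ such moves, no fractional coordinate remains.

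QED.

**Theorem 3 (Sufficient Conditions)** Assume (2) and (3). For every $\eta>0$ there is a continuous, exchangeable, $\eta$-convex lower probability $P$ with $P(G(a,r))=1$.

[Each draw receives a random label, and its colour depends only on that label and on $z\in T$. This makes the draws exchangeable. Nevertheless, the guesses read from $z$ reveal enough about the order of the labels to steer the averages.]

**Proof.** *Step 1: smoothing the target.* Let
$$\varepsilon(n)=\max\Big\{\log_2(2n),\ \max_{m\le s\le n}m|a_m-a_s|\Big\}.$$
This is nondecreasing, unbounded and $o(r_n)$. The nonempty sets among $\{n:2^h\le\varepsilon(n)<2^{h+1}\}$, $h\ge0$, are finite intervals. Let $t_1<t_2<\cdots$ be their right endpoints. Put $\beta(n)=a_{t_j}$, where $t_j$ is the least endpoint with $t_j\ge n$. Then
$$n|\beta(n)-a_n|\le2\varepsilon(n),\qquad \sum_{t_j<n}t_j|a_{t_j}-a_{t_{j+1}}|\le\sum_{t_j<n}\varepsilon(t_{j+1})\le4\varepsilon(n).\tag{5}$$
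Choose nondecreasing integers $c(n)\to\infty$, with $1\le c(n)\le n$, that grow so slowly that $c(2^{n^2})\,\varepsilon(n)=o(r_n)$.

*Step 2: labels and ranks.* A *label* is an infinite binary sequence $v$, and $v|n$ denotes its first $n$ digits. For a sequence of labels $u=(u_1,u_2,\dots)$, let $u[n]$ be the $n\times n$ array with rows $u_1|n,\dots,u_n|n$. Apply Lemma 3 with $F_n$ equal to the set of all $n\times n$ binary arrays.

Fix $z$. A label, or a word of length at least $n$, is *listed at level $n$* if its first $n$ digits form a row of some array in $\Gamma_n(z)$. At most $nc(n)$ words of length $n$ are listed at level $n$.

The *rank* of a label is the least $\ell\ge1$ such that the label is listed at every level from $\ell$ on. It is infinite if there is no such $\ell$. The rank of a row of an array in $\Gamma_M(z)$ is the least $\ell\ge1$ such that the row is listed at every level from $\ell$ to $M$.

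*Step 3: colours.* Put $m_0=4$, and for $j\ge1$ put $m_j=m_{j-1}^2$ and $M_j=2^{m_j/4}\ge m_j$. *Class $j$* consists of the ranks in $(m_{j-1},m_j]$. Let $E_j$ be the set of pairs $(w,\ell)$ in which $w$ is a word of length $m_j$ listed at level $m_j$, and $\ell$ is in class $j$. Then $|E_j|\le m_j^3$. A label or row $v$ whose rank $\ell$ is in class $j$ has *type* $(v|m_j,\ell)\in E_j$.

From each array in $\Gamma_{M_j}(z)$ form a list, by taking in order the types of those rows whose rank is in class $j$. Discard any list that contains a repetition. Apply Lemma 4 to the remaining lists, with $y(w,\ell)=\beta(\ell)$. We obtain $\chi_j:E_j\to\{0,1\}$ whose error on each initial segment is at most
$$8\,c(M_j)\log_2m_j.\tag{6}$$
Take the first such $\chi_j$ in lexicographic order, so that it depends only on $\Gamma_1(z),\dots,\Gamma_{M_j}(z)$.

If the rank of a label $v$ is in class $j$, let $f(z,v)$ be the value of $\chi_j$ at its type. For all other labels put $f(z,v)=0$. The function $f$ is Borel.

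*Step 4: the error.* Let $\lambda$ be the law under which all digits of $u_1,u_2,\dots$ are independent and fair. The probability that two of the words $u_i|m$, $i\le2^{m/4}$, coincide is at most $2^{-m/2}$. So for $\lambda$-almost every $u$ these words are distinct for all large $m$. Fix such a $u$. By Lemma 3, for all $z$ outside a $\nu$-null set, $u[m]\in\Gamma_m(z)$ for all large $m$. Fix such a $z$, and let both properties hold for $m\ge n_0$, where $n_0\ge4$.

Write $x_i=f(z,u_i)$, and let $L_i$ be the rank of $u_i$. Then $L_i\le\max(i,n_0)$. Take $n$ so large that $k=\lceil4\log_2n\rceil$ lies between $n_0$ and $n$, and put $\bar c=c(2^{n^2})$. For $m\ge k$ the words $u_1|m,\dots,u_n|m$ are distinct. Therefore
$$\#\{i\le n:L_i\le m\}\le m\,c(m)\qquad(m\ge k).\tag{7}$$

We first compare $x_i$ with $\beta(L_i)$. By (7), at most $k\bar c$ indices $i\le n$ have a rank that is at most $m_0$ or lies in a class with $m_j\le k$. No index $i\le n$ has its rank in a class with $m_{j-1}\ge n$.

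For each remaining class we have $k<m_j<n^2$ and $n\le M_j\le2^{n^2}$. So $u[M_j]\in\Gamma_{M_j}(z)$. The $i$-th row of this array has rank $L_i$, because $u_i$ is listed at all levels from $M_j$ on. The words $u_i|m_j$, $i\le M_j$, are distinct, so the list of this array was not discarded. The indices $i\le n$ with rank in class $j$ form an initial segment of that list. The numbers $\log_2m_j$ double at each step, so over these classes they add up to at most $4\log_2n$. By (6),
$$\Big|\sum_{i\le n}\big(x_i-\beta(L_i)\big)\Big|\le k\bar c+32\,\bar c\log_2n .$$

Next, $\beta(L_i)-\beta(n)$ is the sum of $a_{t_j}-a_{t_{j+1}}$ over those $j$ with $L_i\le t_j<n$. Treating the indices with $L_i\le k$ separately, and using (7) and (5), we get
$$\sum_{i\le n}|\beta(L_i)-\beta(n)|\le k\bar c+\sum_{k<t_j<n}t_j\,c(t_j)\,|a_{t_j}-a_{t_{j+1}}|\le k\bar c+4\bar c\,\varepsilon(n).$$
Since $k\le4\varepsilon(n)$, the last two bounds and (5) give
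$$\Big|\sum_{i\le n}x_i-na_n\Big|\le46\,\bar c\,\varepsilon(n)=o(r_n).$$

*Step 5: the lower probability.* Define
$$\varphi(A)=\int\nu\{z:(f(z,u_1),f(z,u_2),\dots)\in A\}\,d\lambda(u).$$
This is a continuous submeasure with $\varphi(\Omega^\infty)=1$. It is exchangeable because $\lambda$ is. By Step 4 it vanishes on the complement of $G(a,r)$.

Choose $\alpha\in(0,1]$ with $2^\alpha\le1+\eta$, and put $V=\min(1,2\varphi)^\alpha$. This is again a continuous exchangeable submeasure, with the same null events. Let $P$ be its conjugate. Inequality (1) is equivalent to
$$V(C\cup D)+V(C\cap D)\le V(C)+V(D),\qquad C=A^c,\ D=B^c.$$
If $C\cap D=\emptyset$, this is subadditivity. If $C\cup D=\Omega^\infty$, then $V(C)$ or $V(D)$ equals 1, and the inequality follows from monotonicity. In general,
$$V(C\cup D)\le2^\alpha\max(V(C),V(D)),\qquad V(C\cap D)\le\min(V(C),V(D)),$$
so the inequality fails by at most $\eta$.

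QED.

Take $r_n=n$ and $a_n=\frac12+\frac14\sin\log\log(n+2)$. By continuity, $V(|S_n-a_n|>\varepsilon)\to0$ for each $\varepsilon>0$. Hence there are arbitrarily large $k$ and $h$ for which $P(|S_k-S_h|>1/3)$ is as close to one as we wish. Under convexity, Dow and Werlang show that this probability tends to zero.

One may ask whether a more elementary example would do. A submeasure is *uniformly exhaustive* if for each $\varepsilon>0$ there is $n$ such that, among any $n$ disjoint events, one has submeasure at most $\varepsilon$. This holds for the conjugate of any continuous $P$ that is the minimum of its core (Schmeidler(1972)). A continuous submeasure without this property is a counterexample to Maharam's problem.

**Theorem 4 (The Classical Laws under Uniform Exhaustivity)** Let $P$ be a continuous exchangeable lower probability whose conjugate is uniformly exhaustive. With $P$-probability one, $S_n$ converges to a possibly random limit $p$, and
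$$\limsup_{n\to\infty}|S_n-p|\sqrt{n/(2\log\log n)}=\sqrt{p(1-p)}.$$

**Proof.** By the theorem of Kalton and Roberts(1983), there is a finitely additive probability $\mu$ with the following property. For each $\varepsilon>0$ there is $\delta>0$ such that $\mu(A)<\delta$ implies $V(A)\le\varepsilon$.

Average $\mu$ over the permutations of the first $n$ coordinates, and take a subsequential limit on the cylinders. The limit extends to an exchangeable, countably additive probability $q$.

If a cylinder $C$ has $q(C)<\delta$, then $\mu(C^\sigma)<\delta$ for some finite permutation $\sigma$, and so $V(C)\le\varepsilon$. By continuity the same implication holds for open sets. Thus every $q$-null event is $V$-null. The conclusion holds $q$-almost surely, by the theorem of de Finetti(1937) and the law of the iterated logarithm.

QED.

Every continuous exchangeable lower probability that violates these classical laws therefore solves Maharam's problem. The same averaging shows, as in Lemma 2 of Dow and Werlang, that a nonempty core of such a probability contains an exchangeable, countably additive element. So examples in which the classical laws fail with probability one have an empty core.

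We now turn to independence. Fix $0<p_-<p_+<1$, the lower and upper probabilities of red in a single draw. A *rectangle* is an event that fixes the values of finitely many coordinates. If a rectangle $R$ fixes $k$ ones and $m$ zeros, put
$$Q(R)=p_-^k(1-p_+)^m,\qquad \bar Q(R)=p_+^k(1-p_-)^m .$$

**Definition** $P$ is a *product* if $P(R)=Q(R)$ for every rectangle $R$. It is a *two-sided product* if, in addition, $V(R)=\bar Q(R)$ for every rectangle $R$.

The first requirement is the one used by Hendon, Jacobsen, Sloth and Tranæs(1996) and by Marinacci(1999). The minimal product in Theorem 3 of Dow and Werlang is one particular product. The second requirement goes back to Walley and Fine(1982).

**Theorem 5 (Products)** Let $P_0$ be a continuous exchangeable lower probability under which almost every sequence has infinitely many zeros and infinitely many ones. There is a continuous exchangeable lower probability $P$ that is a product and satisfies $P(A)=1$ whenever $P_0(A)=1$.

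[This applies to the example of Theorem 3 whenever $a$ is bounded away from 0 and 1 and $r_n\le n$. For instance, with $p_-=0.49$ and $p_+=0.51$, the averages can converge to $0.99$ with probability one. We do not claim $\eta$-convexity here or in Theorem 6.]

**Proof.** Let $V_0$ be the conjugate of $P_0$. The images of a rectangle under finite permutations cover almost every sequence, so $V_0$ is positive on every rectangle. By exchangeability we can choose constants $C_m$ with $C_mV_0(R)\ge2$ for all rectangles $R$ that fix at most $2m$ coordinates.

For $y\in\Omega^\infty$ and a finite set $I$, let $R(y,I)$ be the rectangle of sequences that agree with $y$ on $I$. Put
$$V_{m,y}(A)=\min\Big\{1,\ \inf_I\big[\,|I|/m+C_mV_0(A\cap R(y,I))\,\big]\Big\}.$$
Taking unions of the sets $I$ shows that $V_{m,y}$ is a submeasure. It is continuous and vanishes on $V_0$-null events, because it is at most $C_mV_0$.

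Suppose that $A\cup B=\Omega^\infty$ and that both events have value less than 1. Then there are sets $I$ and $I'$, each with fewer than $m$ elements, such that $C_mV_0(R(y,I\cup I'))<2$. This is impossible. So one of the two events has value 1, and, as in Step 5 above, the conjugate $P_{m,y}$ is a lower probability.

Let the rectangle $R$ fix the coordinates in $J$. We have $R(y,I)\subseteq R$ exactly when $y\in R$ and $J\subseteq I$. If this inclusion fails and $|I|<m$, then $R^c\cap R(y,I)$ contains a rectangle that fixes at most $m$ coordinates. In that case the bracket for $A=R^c$ is at least 2. It follows that
$$P_{m,y}(R)=1_R(y)\,(1-|J|/m)^+ .$$

Let $\theta=p_-+1-p_+<1$. Let $\mu$ be the law of independent trials with success probability $p_-/\theta$, so that $Q(R)=\theta^{|J|}\mu(R)$. The weights $w_m=m(1-\theta)^2\theta^{m-1}$, $m\ge1$, satisfy $\sum_mw_m(1-n/m)^+=\theta^n$ for every integer $n\ge0$. Hence
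$$P=\sum_m w_m\int P_{m,y}\,d\mu(y)$$
is a product. It is a continuous lower probability, and it gives probability one to every event to which $P_0$ does. It is exchangeable because $V_0$ and $\mu$ are.

QED.

Multiplying the upper probabilities as well restores the interval in Theorem 4 of Dow and Werlang, without any appeal to the core. It does not restore convergence.

**Theorem 6 (Two-sided Products)**

(i) If a continuous lower probability is a two-sided product, then with probability one all limit points of $S_n$ lie in $[p_-,p_+]$.

(ii) There is a continuous exchangeable lower probability that is a two-sided product and satisfies $P(S_n-a_n\to0)=1$ if and only if $a$ is slowly varying and all its limit points lie in $[p_-,p_+]$.

**Proof.** For (i) we use random subsets, as Impagliazzo and Kabanets(2010) do, but we replace their expectation by a covering.

Fix $p_+<s<t\le1$, and let $k=\lceil3\log n/\log(s/p_+)\rceil$. Let $n$ be large, and let $x\in\{0,1\}^n$ have average at least $t$. A random $k$-element subset of $\{1,\dots,n\}$ contains only ones of $x$ with probability at least $(t-k/n)^k\ge s^k$. Take $\lceil ns^{-k}\rceil$ independent subsets. The expected number of such $x$ for which all of them fail is at most $2^ne^{-n}<1$.

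Therefore $\{S_n\ge t\}$ is covered by at most $2ns^{-k}$ rectangles, each of which fixes $k$ ones. By subadditivity,
$$V(S_n\ge t)\le2n(p_+/s)^k\le2/n^2 .$$
The Borel-Cantelli lemma, applied for each rational $t>p_+$, gives $\limsup S_n\le p_+$ with probability one. Exchanging zeros and ones gives the lower bound.

In (ii), necessity follows from (i) and Theorem 2. For sufficiency we may assume that $a_n\in[p_-,p_+]$ for all $n$. Put $\delta=p_+-p_-$ and $b_n=(a_n-p_-)/\delta$. By Theorem 3 there is a continuous exchangeable lower probability, with conjugate $V_0$, under which $S_n-b_n\to0$ almost everywhere.

Let $K_1,K_2,\dots$ be ordinary independent variables equal to $1$, $0$ and $*$ with probabilities $p_-$, $1-p_+$ and $\delta$. Let $K[y]$ be obtained from $K$ by replacing a star in position $i$ by $y_i$. Put
$$W(A)=E\,V_0\{y:K[y]\in A\}.$$
Almost surely, the number $s_n$ of stars among the first $n$ positions satisfies $s_n/n\to\delta$, and the frequency of ones in $K$ tends to $p_-$. Apply Lemma 1(i) to the injection that lists the stars. For $V_0$-almost every $y$ we obtain
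$$S_n(K[y])=p_-+\delta\,b_{s_n}+o(1)=a_n+o(1),$$
where the last step uses slow variation. So $W$ vanishes outside $\{S_n-a_n\to0\}$.

It remains to adjust the values on rectangles. Say that $K$ is *compatible* with a rectangle if its stars can be filled so as to give a point of that rectangle. Let $R$ and $R'$ be rectangles that fix the same set $J$ of coordinates. Define $W_{R,R'}$ in the same way as $W$, except that when $K$ is compatible with $R$, the stars in $J$ are filled as $R'$ prescribes. Let
$$V=\sup_{R,R'}W_{R,R'} .$$
Each $W_{R,R'}$ is the conjugate of a lower probability. So is $V$, since infima preserve superadditivity and suprema preserve subadditivity. The family is invariant under finite permutations, so $V$ is exchangeable.

Only stars are ever filled. Hence $V(R)\le\bar Q(R)$ and $V(R^c)\le1-Q(R)$ for every rectangle $R$. The first bound is attained by $W_{R,R}$. The second is attained by $W_{R,R'}$ when $R'$ is opposite to $R$ in every coordinate of $J$. Thus the conjugate of $V$ is a two-sided product.

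Finally, let $\kappa=\min(p_-,1-p_+)$. The probability that $K$ is compatible with $R$ is at most $(1-\kappa)^{|J|}$, so
$$W_{R,R'}\le W+(1-\kappa)^{|J|}.$$
For $w\in\{0,1\}^J$, let $K^w$ be $K$ with its entries in $J$ overwritten by $w$. Each $w$ occurs in $K$ with probability at least $\kappa^{|J|}$, independently of the other entries. So we also have
$$W_{R,R'}(A)\le\sum_wE\,V_0\{y:K^w[y]\in A\}\le\kappa^{-|J|}W(A).$$
Using the first bound when $|J|>m$ and the second when $|J|\le m$, we get $V\le\kappa^{-m}W+(1-\kappa)^m$ for every $m$. Therefore $V$ is continuous and vanishes wherever $W$ does.

QED.

One borderline question is left open. Theorem 3 allows $S_n-\frac12=o(r_n/n)$ whenever $r_n/\log n\to\infty$, and Theorem 1 excludes an error of $o((\log n)/n)$. We do not know whether an error of $O((\log n)/n)$ can have probability one. Franks(2018, Conjecture 1.3) conjectures that $k$ permutations of $n$ points can have discrepancy at least $f(k)\log n$, where $f(k)\to\infty$. If that is so, the proof of Theorem 1 shows that it cannot.

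## References

Bohus, Géza (1990), "On the Discrepancy of 3 Permutations", *Random Structures and Algorithms* 1: 215-220.

Cerreia-Vioglio, Simone, Fabio Maccheroni and Massimo Marinacci (2016), "Ergodic Theorems for Lower Probabilities", *Proceedings of the American Mathematical Society* 144: 3381-3396.

Christensen, Jens P. R. (1978), "Some Results with Relation to the Control Measure Problem", in *Vector Space Measures and Applications II*, Lecture Notes in Mathematics 645. Berlin: Springer.

Dow, James and Sérgio R. C. Werlang (1993), "Laws of Large Numbers for Non-additive Probabilities", Ensaios Econômicos da EPGE nº 226, Getulio Vargas Foundation.

Ellsberg, Daniel (1961), "Risk, Ambiguity, and the Savage Axioms", *Quarterly Journal of Economics* 75: 643-669.

de Finetti, Bruno (1937), "La prévision: ses lois logiques, ses sources subjectives", *Annales de l'Institut Henri Poincaré* 7: 1-68.

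Franks, Cole (2018), "A Simplified Disproof of Beck's Three Permutations Conjecture and an Application to Root-Mean-Squared Discrepancy", arXiv:1811.01102.

Grize, Yves L. and Terrence L. Fine (1987), "Continuous Lower Probability-Based Models for Stationary Processes with Bounded and Divergent Time Averages", *Annals of Probability* 15: 783-803.

Hendon, Ebbe, Hans Jørgen Jacobsen, Birgitte Sloth and Torben Tranæs (1996), "The Product of Capacities and Belief Functions", *Mathematical Social Sciences* 32: 95-108.

Hewitt, Edwin and Leonard J. Savage (1955), "Symmetric Measures on Cartesian Products", *Transactions of the American Mathematical Society* 80: 470-501.

Impagliazzo, Russell and Valentine Kabanets (2010), "Constructive Proofs of Concentration Bounds", in *APPROX-RANDOM 2010*, Lecture Notes in Computer Science 6302: 617-631.

Kalton, Nigel J. and James W. Roberts (1983), "Uniformly Exhaustive Submeasures and Nearly Additive Set Functions", *Transactions of the American Mathematical Society* 278: 803-816.

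Kumar, Anurag and Terrence L. Fine (1985), "Stationary Lower Probabilities and Unstable Averages", *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete* 69: 1-17.

Maccheroni, Fabio and Massimo Marinacci (2005), "A Strong Law of Large Numbers for Capacities", *Annals of Probability* 33: 1171-1178.

Marinacci, Massimo (1999), "Limit Laws for Non-additive Probabilities and Their Frequentist Interpretation", *Journal of Economic Theory* 84: 145-195.

Newman, Alantha, Ofer Neiman and Aleksandar Nikolov (2012), "Beck's Three Permutations Conjecture: A Counterexample and Some Consequences", *53rd IEEE Symposium on Foundations of Computer Science*: 253-262.

Papamarcou, Adrian and Terrence L. Fine (1991), "Stationarity and Almost Sure Divergence of Time Averages in Interval-Valued Probability", *Journal of Theoretical Probability* 4: 239-260.

Sadrolhefazi, Amir and Terrence L. Fine (1994), "Finite-Dimensional Distributions and Tail Behavior in Stationary Interval-Valued Probability Models", *Annals of Statistics* 22: 1840-1870.

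Schmeidler, David (1972), "Cores of Exact Games, I", *Journal of Mathematical Analysis and Applications* 40: 214-225.

Talagrand, Michel (2008), "Maharam's Problem", *Annals of Mathematics* 168: 981-1009. Also arXiv:math/0601689.

Terán, Pedro (2014), "Laws of Large Numbers without Additivity", *Transactions of the American Mathematical Society* 366: 5431-5451.

Walley, Peter and Terrence L. Fine (1982), "Towards a Frequentist Theory of Upper and Lower Probability", *Annals of Statistics* 10: 741-761.
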